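# Near-oracle estimation of proportions under Label Shift with unknown conditional distributions in a convex class

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous estimons, en norme euclidienne, les proportions de $c$ classes sous l'hypothèse de Label Shift. À toute famille convexe dominée de lois conditionnelles, nous associons un ensemble de confiance valide même hors de cette famille. Sur la famille, son diamètre est, avec grande probabilité, au plus $O(\log^3 c)$ fois la pire erreur d'un oracle qui connaît les lois conditionnelles et dispose d'un échantillon cible de taille explicite. Cette taille est en général optimale aux logarithmes près. La procédure est randomisée et son coût de calcul n'est pas polynomial.

**Mots-clés.** Label Shift, Quantification, Ensembles de confiance, Risque minimax

**Abstract.** We estimate the proportions of $c$ classes under Label Shift, in Euclidean norm, from $n$ labelled source points and $m$ unlabelled target points. Given any dominated convex class of conditional distributions, we construct a confidence set that is valid whether or not the truth lies in the class. When it does, the diameter is, with high probability, at most $O(\log^3 c)$ times the worst error over the class of an oracle. This oracle knows the conditional distributions and observes about $\min(m,n/\bar w)$ target points, where $\bar w$ is the largest admissible $\ell_1$ norm of the importance weights. No term measures the dimension or the entropy of the class. This extends the Mahalanobis bound of Dussap, Blanchard and Chérief-Abdellatif from one fixed metric to the best estimator for each member of the class. We also show that $n/\bar w$ is optimal in general, up to logarithms, even when all weights are at most 2. The procedure is randomised and is not computationally efficient.

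**Keywords.** Label Shift, Quantification Learning, Confidence sets, Minimax risk

## 1 Introduction

Under **Label Shift**, each class has the same distribution in the source and in the target, and only the class proportions change. **Quantification** is the problem of recovering the new proportions. If the class distributions were known, this would be the estimation of the weights of a known mixture. We ask how much is lost when they are seen only through a labelled sample.

Dussap, Blanchard and Chérief-Abdellatif [8] bound the error of matching mean embeddings in a fixed Mahalanobis metric. The best embedding and the best metric depend on the unknown distributions, and the best estimator need not match means at all.

Our main result compares a single procedure with every estimator that knows the class distributions. The comparison is in the worst case over a dominated convex class, which may be far too large for the distributions to be estimated. Up to a factor $O(\log^3c)$, *having $m$ labelled points per class is as good as knowing the class distributions*. With fewer labels, the comparison holds at an effective sample size, which we show to be optimal up to logarithms.

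The output is a confidence set whose coverage does not depend on the convex class being correct. It can therefore be combined with the estimator of [8] and keep that estimator's guarantee. We do not treat the open set setting.

### 1.1 Notations

There are $c\ge2$ classes, with distributions $\mathbf P=(\mathbb P_1,\dots,\mathbb P_c)$ on a measurable space $\mathcal X$. For a tuple $P=(P_1,\dots,P_c)$ and a point $a$ of the simplex $\Delta^c$, let $P_a=\sum_i a_iP_i$.

We condition on the source labels. We thus observe $n_i\ge1$ points from each $\mathbb P_i$ and $m\ge1$ points from
$$\mathbb Q=\sum_{i=1}^c\alpha_i^*\,\mathbb P_i, \tag{$\mathcal{LS}$}$$
all independent. Put $n=\sum_in_i$ and $w(a)=(na_i/n_i)_{i\le c}$. The unobserved label frequencies of the target sample are denoted by $\tilde\alpha$.

We are given a closed convex set $A\subset\Delta^c$ containing $\alpha^*$, and we set
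$$\bar w=\max_{a\in A}\|w(a)\|_1,\qquad \tau=\frac1m+\frac{\bar w}{n}\le 2 .$$
One can always take $A=\Delta^c$, and then $\bar w/n=1/\min_in_i$.

We write $\|\cdot\|$ for the Euclidean norm, $Qf=\int f\,dQ$, and $h^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The letter $\kappa$ denotes a universal constant that may change from line to line.

## 2 Distribution Feature Matching

Let $\Phi$ map $\mathcal X$ into a Hilbert space and let $M$ be a linear operator. Let $\hat V$ have as columns the empirical class means of $\Phi$. The Mahalanobis estimator is
$$\hat\alpha_M\in\arg\min_{a\in\Delta^c}\big\|M\big(\hat Va-\Phi(\hat{\mathbb Q})\big)\big\| ,$$
where $\Phi(\hat{\mathbb Q})$ is the empirical target mean. The case $M=I$ is the framework of [7], which covers Kernel Mean Matching [12] and BBSE [18].

Write $\Sigma_i$ for the covariance of $\Phi$ in class $i$, $\Sigma_a=\sum_ia_i\Sigma_i$, and $\boldsymbol G^M=\hat V^\top M^\top M\hat V$.

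### Theoretical guarantees

**Theorem 2.1** ([8, Theorem 3.2]). *Assume $(\mathcal{LS})$, that the class means of $\Phi$ are linearly independent, and that $\|\Phi\|\le C$. Fix $M$, and let $w=w(\tilde\alpha)$ and $\ell=\log(4c/\delta)$. With probability at least $1-\delta$,*
$$\|\hat\alpha_M-\tilde\alpha\|\le\frac{4\ell C\|M\|_{\rm op}}{3\sqrt{\lambda_{\min}(\boldsymbol G^M)}}\Big(\frac{\|w\|_1}{n}+\frac1m\Big)+\sqrt{\frac{8\ell\operatorname{Tr}(M\Sigma_{\tilde\alpha}M^\top)}{\lambda_{\min}(\boldsymbol G^M)}}\Big(\sqrt{\frac{\|w\|_1}{n}}+\frac1{\sqrt m}\Big). \tag{1}$$

### 2.1 Related results

The choice of features has been studied through asymptotic efficiency [4, 21]. Li, Han and Ma [17] construct finite-sample confidence regions for the weights.

Lecestre [15] gives a non-asymptotic analysis of maximum likelihood. When the class distributions are estimated, his bound contains their largest squared Hellinger error, which need not be small over a large class. In likelihood-free testing [11], the required number of labelled points also grows with the complexity of the model.

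For scalar linear functionals in a convex model, the minimax risk is given by a modulus of continuity [6, 13, 19]. See [3] for other losses. These results do not cover our problem. The map $(P,a)\mapsto P_a$ is bilinear, so the joint model of source and target is in general not convex, even when $P$ and $a$ range over convex sets.

Our proof uses several known ideas:

- tournaments of tests, in the manner of Le Cam and Birgé [1];
- the choice of a test function by duality [13, 19];
- two-sample testing by betting [20];
- exponential weights played against a minimax response [10, 14].

The step that handles the bilinearity is to run the weights on pairs made of a region of the simplex and a *label*. The weights then propose one candidate vector per region, at a cost of only $\log(c+2)$ in entropy. Once the candidates are fixed, choosing the features is a problem linear in the unknown distributions.

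## 3 Sequential Feature Matching

A **convex class** is a non-empty set $\mathcal C$ of tuples $P$ with two properties. It contains $(tP_i+(1-t)P_i')_i$ whenever $P,P'\in\mathcal C$ and $t\in[0,1]$. All its distributions are dominated by one $\sigma$-finite measure $\mu$.

Among dominated tuples, such a class can be defined by moment inequalities, by bounds on a confusion matrix, or by Hellinger or MMD balls around an independent pilot estimate.

The **oracle radius** of $\mathcal C$ with $N$ target points is
$$R_{\mathcal C}(N,\delta)=\sup_{P\in\mathcal C}\ \inf\Big\{r\ge0:\ \exists\,\phi,\ \ \sup_{a\in A}P_a^{\otimes N}\big(\|\phi-a\|>r\big)\le\delta\Big\}.$$
Here $\phi$ is any estimator, possibly randomised, and it may depend on $P$.

**Theorem 3.1.** *Let $\mathcal C$ be a convex class and $0<\delta\le1/16$. There is a randomised procedure returning a non-empty closed convex set $\hat S\subset A$ such that, under $(\mathcal{LS})$ with $\alpha^*\in A$:*

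1. *For every $\mathbf P$, in $\mathcal C$ or not, $\alpha^*\in\hat S$ with probability at least $1-\delta$.*
2. *If $\mathbf P\in\mathcal C$, then with probability at least $1-\delta$, $\alpha^*\in\hat S$ and*
$$\operatorname{diam}\hat S\ \le\ \kappa\log^3(2c)\;R_{\mathcal C}\big(\lfloor2/\tau\rfloor,\delta\big). \tag{2}$$

For fixed $\mathbf P$, the source sample carries no information on $\alpha^*$. Hence no estimator can guarantee an error below $R_{\mathcal C}(m,\delta)$ over $\mathcal C\times A$. If $n\ge\bar wm$, for instance if every $n_i\ge m$, then $\lfloor2/\tau\rfloor\ge m$. In that case (2) is minimax optimal for every convex class, up to the logarithmic factor.

To compare with (1), let $V_P$ be the matrix of class means under $P$ and let $G_P^M=V_P^\top M^\top MV_P$. Define
$$\Gamma=\sup_{P\in\mathcal C}\ \inf_{\Phi,M}\ \max_{a\in A}\frac{\operatorname{Tr}(M\Sigma_aM^\top)}{\lambda_{\min}(G^M_P)} ,$$
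where $\Sigma_a$ is computed under $P$. The infimum runs over square-integrable $\Phi$ and bounded $M$ with $G_P^M$ invertible. Define $\gamma\le\Gamma$ in the same way, with the operator norm in place of the trace.

**Corollary 3.2.** *On the event of Theorem 3.1(2), we also have*
$$\operatorname{diam}\hat S\le\kappa\Big(\log^2(2c)\sqrt{1+\Gamma}+\sqrt{(1+\gamma)\log(c/\delta)}\Big)\Big(\sqrt{\frac{\bar w}{n}}+\frac1{\sqrt m}\Big).$$

The features and the metric are now optimised separately for each member of the class. Boundedness of $\Phi$ and the first term of (1) have disappeared, and the confidence level multiplies only an operator norm. The additive 1 comes from estimating $\alpha^*$ rather than $\tilde\alpha$. The price is the logarithmic factor and the supremum over $\mathcal C$.

The next result shows that the guarantee (1) can be kept. It also shows that one can adapt to the class, or to the weights.

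**Corollary 3.3.** *Assume $(\mathcal{LS})$ with $\alpha^*\in A$, and let $0<\delta\le1/16$.*

*(a) Let $\mathcal C_1,\mathcal C_2,\dots$ be convex classes and let $\delta_l>0$ satisfy $\sum_l\delta_l\le\delta$. Any estimator $\hat\alpha$ can be modified into an estimator $\hat\alpha^\sharp$ such that, for every $\mathbf P$, with probability at least $1-\delta$,*
$$\|\hat\alpha^\sharp-\alpha^*\|\le\min\big\{\|\hat\alpha-\alpha^*\|,\ \rho\big\},\qquad \rho=\kappa\log^3(2c)\inf_{l:\,\mathbf P\in\mathcal C_l}R_{\mathcal C_l}(\lfloor2/\tau\rfloor,\delta_l).$$
*Another modification satisfies $\|\hat\alpha^\sharp-\tilde\alpha\|\le\min\{\|\hat\alpha-\tilde\alpha\|,\rho+2\eta\}$ with probability at least $1-2\delta$, where $\eta=(1+\sqrt{\log(1/\delta)})/\sqrt m$.*

*(b) Given a convex class $\mathcal C$, there is an estimator whose error, when $\mathbf P\in\mathcal C$, is at most $\kappa\log^3(2c)R_{\mathcal C}(N^*,\delta')$ with probability at least $1-\delta$. Here*
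$$N^*=\max\Big\{1,\Big\lfloor\Big(\frac1m+\frac{\|w(\alpha^*)\|_1}{n}\Big)^{-1}\Big\rfloor\Big\},\qquad\delta'=\frac{\delta}{1+\lceil\log_2m\rceil}.$$

### Optimality of the effective sample size

A first-order variance computation suggests that the source should contribute $\sum_ia_i^2/n_i$ rather than $\|w\|_1/n=\sum_ia_i/n_i$. The former can be smaller by a factor of order $c$. Theorem 3.1 cannot be improved in this way.

**Theorem 3.4.** *Let $k\ge2$ and $\nu\ge1$ be integers, $c=k2^{k-1}+2$ and $n=k2^k\nu$. There are class sizes $n_i$, a set $A$ and a convex class $\mathcal C$ on a finite space such that:*

1. *Every $a\in A$ has $\|w(a)\|_\infty\le2$ and $\|w(a)\|_1=c$.*
2. *$R_{\mathcal C}(N,1/16)\le9\log_2(c)\sqrt{n/(cN)}$ for every $N\ge1$.*
3. *For every $m$ and every estimator, there are $\mathbf P\in\mathcal C$ and $\alpha^*\in A$ for which the error exceeds $1/3$ with probability at least $3/8$.*

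In this example, a guarantee $\zeta\,R_{\mathcal C}(N,1/16)$ at confidence $15/16$ forces $N\le(27\zeta\log_2c)^2\,n/\|w\|_1$, however large $m$ is.

Convexity cannot be dropped from Theorem 3.1 either. Take two classes that are uniform on complementary halves of a very large finite set. The oracle sees the labels. If the halves are drawn at random, then with high probability all $n+m$ observations are distinct. Given this event, their law does not depend on $\alpha^*$.

## 4 Example

Suppose that we have a weak classifier for every binary split of the classes. Let $U=\{-1,1\}^c$, $\mathcal X=\{-1,1\}^U$, $\Phi(x)=x$, and
$$\mathcal C=\Big\{P:\ u_i\,\mathbb E_{P_i}[x_u]\ge\tfrac1{2c}\ \text{ for all }u\in U,\ i\le c\Big\}.$$
Take $A=\Delta^c$ and $n_i=n/c$.

**Proposition 4.1.** *For this class, $\Gamma\le4c^3$. On the other hand, let $n\le c^22^c$ and fix any $M\ne0$. For some $\mathbf P\in\mathcal C$, the right-hand side of (1) exceeds the diameter of the simplex with probability at least $1/2$.*

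Corollary 3.2 is therefore informative with polynomially many points. With these features and any fixed metric, (1) needs exponentially many.

*Proof.* Let $P\in\mathcal C$ and $y\in\mathbb R^c$. The coordinate $u=\operatorname{sign}(y)$ shows that $\|V_Py\|_\infty\ge\|y\|_1/(2c)$. By Hahn–Banach, $V_P$ has a left inverse whose rows have $\ell_1$ norm at most $2c$. Using it as the metric gives an identity Gram matrix and a trace at most $4c^3$.

For $y\in U$, define $P^y\in\mathcal C$ as follows. In class $i$ the coordinates are independent, with means $u_i\theta_{ui}$.

- If $u=\pm y$, set $\theta_{ui}=1/(2c)$.
- Otherwise let $d=\#\{i:u_i=y_i\}$. Set $\theta_{ui}=(c-d)/(2c)$ if $u_i=y_i$, and $\theta_{ui}=d/(2c)$ if not.

Then $V_{P^y}\,y=(e_y-e_{-y})/2$ and $\frac34I\preceq\Sigma_i\preceq I$. Averaging over $y$, we find one with $\|MV_{P^y}y\|^2\le2^{-c}\|M\|_F^2$. Under $P^y$,
$$\mathbb E\,\lambda_{\min}(\boldsymbol G^M)\le\frac{\mathbb E\|M\hat Vy\|^2}{c}\le\|M\|_F^2\Big(\frac{2^{-c}}c+\frac cn\Big)\le\frac{2c}n\|M\|_F^2 .$$
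By Markov's inequality, $\lambda_{\min}(\boldsymbol G^M)\le4c\|M\|_F^2/n$ with probability at least $1/2$. Since $\|w\|_1=c$, the square of the second term of (1) is then at least $\frac32\log(4c/\delta)>2$. ∎

## 5 Proofs

Throughout, $R=R_{\mathcal C}$ and
$$\Lambda=\lceil\log_2(10c/\delta)\rceil\ge9,\qquad J=\lceil\log_2c\rceil\le\Lambda,\qquad k_j=2^j\Lambda .$$

### 5.1 Lower bounds for the oracle

Call a family of points of $A$ **$t$-confusable** if, for a single $P\in\mathcal C$, all its pairs satisfy $h^2(P_a,P_{a'})\le t$. For an integer $k\ge0$, let
$$\omega_k(t)=\sup\Big\{\min_{l\ne l'}\|a^l-a^{l'}\|:\ a^0,\dots,a^{2^k}\text{ is $t$-confusable}\Big\}.$$
This function is non-decreasing, and $\omega_0(t)=\operatorname{diam}A$ for $t\ge1$. The following lemma collects standard facts.

**Lemma 5.1.**

*(a) $\omega_k(Lt)\le L\,\omega_k(t)$ for $L\ge1$.*

*(b) A $t$-confusable set is covered by at most $2^k$ closed balls of radius $\omega_k(t)$ centred in it.*

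*(c) For $k\ge1$, $\ \omega_k\big(\frac{k}{20(2+\log c)N}\big)\le2R(N,1/4)$.*

*(d) For $\delta\le1/16$, $\ \omega_0(\log_2(1/\delta)/N)\le20R(N,\delta)$.*

*Proof.* (a) Replace $a^l$ by $(1-1/L)a^0+a^l/L$ and use the joint convexity of $h^2$.

(b) Take a maximal subset whose pairwise distances exceed $\omega_k(t)$. It has at most $2^k$ points.

(c) Let $t$ be the argument of $\omega_k$, and let $(a^l)$ be $t$-confusable under $P$. For each $i$, choose $l(i)$ maximising $a^l_i$, and put $\bar a=c^{-1}\sum_ia^{l(i)}$. Then $P_{a^l}\le cP_{\bar a}$, and $h^2(P_{a^l},P_{\bar a})\le t$ by convexity.

We use the inequality $\mathrm{KL}(Q\|Q')\le2(2+\log\|dQ/dQ'\|_\infty)h^2(Q,Q')$ of [2, Lemma 5]. It gives $N\,\mathrm{KL}(P_{a^l}\|P_{\bar a})\le k/10$. By Fano's inequality [22, Chapter 2], every test of the index $l$ has average error at least
$$1-\frac{k/10+\log2}{\log(2^k+1)}>\frac14 .$$
If the points were more than $2R(N,1/4)$ apart, rounding an oracle estimator to the nearest one would contradict this.

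(d) Let $t=\min\{1,\log_2(1/\delta)/N\}/10$. By Le Cam's inequality [22, Chapter 2], every test between two $t$-confusable points has maximal error at least
$$\tfrac14(1-t)^{2N}\ge\tfrac14\,2^{-4Nt}\ge\tfrac14\delta^{2/5}>\delta .$$
Hence $\omega_0(t)\le2R(N,\delta)$, and (a) concludes. ∎

### 5.2 Choice of the features

**Lemma 5.2.** *Let $\pi$ be a probability on a finite set $Z$, let $a^z\in A$ for $z\in Z$, and let $\varepsilon>0$. Suppose that*
$$\sum_z\pi_z\,h^2(P_{a^z},Q)\ge\varepsilon\quad\text{for all }P\in\mathcal C\text{ and all probabilities }Q\ll\mu. \tag{3}$$
*Then there are measurable $f_z:\mathcal X\to[-\frac14,\frac14]$, with values in a finite set depending only on $\varepsilon$, such that for all these $P$ and $Q$,*
$$D(f;P,Q):=\sum_z\pi_z\big[(P_{a^z}-Q)f_z-2(P_{a^z}+Q)f_z^2\big]\ge\varepsilon/5 .$$

*Proof.* The set of $f\in L^\infty(\mu)^Z$ with $|f_z|\le1/4$ is convex and weak-* compact. The function $D$ is affine in $(P,Q)$, which ranges over a convex set. It is concave and weak-* upper semicontinuous in $f$, because $-f^2=\inf_g(g^2-2gf)$ expresses it as an infimum of continuous affine maps. Under these conditions, Fan's minimax theorem [9] gives $\max_f\inf_{P,Q}D=\inf_{P,Q}\max_fD$.

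Let $p_z$ and $q$ be the densities of $P_{a^z}$ and $Q$. The choice $f_z=\frac{p_z-q}{4(p_z+q)}$, with $0/0=0$, gives
$$D=\frac18\sum_z\pi_z\int\frac{(p_z-q)^2}{p_z+q}\,d\mu\ge\frac14\sum_z\pi_zh^2(P_{a^z},Q)\ge\frac\varepsilon4 .$$
So one $f$ achieves $\varepsilon/4$ for all $(P,Q)$. Finally, $D$ is 4-Lipschitz in $f$ for the supremum norm, and we round $f$ to a grid of mesh at most $\varepsilon/80$. ∎

### 5.3 Batches

If $A$ is a single point or if $18J\tau>1$, the procedure returns $A$. Otherwise let
$$T_0=\Big\lfloor\frac1{18\tau}\Big\rfloor\ge\frac1{36\tau},\qquad T_1=\Big\lfloor\frac1{18J\tau}\Big\rfloor\ge\frac1{36J\tau}.$$
Call class $i$ *rare* if $n_i<\Lambda$. Put $p_i=1$ for rare classes and $p_i=\min\{1,n_i\tau\}$ for the others. For every $a\in A$,
$$\sum_i\frac{a_i}{p_i}\le2,\qquad\sum_{i\text{ rare}}a_i\le\Lambda\tau. \tag{4}$$

A **batch** contains a new target point $X$. For each class $i$ that is not rare, it also contains an independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$ and, if $\xi_i=1$, a new source point $X_i$ of class $i$.

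We form $3T_0\le1/(6\tau)\le m$ batches, and return $A$ if some class runs out of points. This has probability at most
$$\sum_{i\text{ not rare}}(3eT_0p_i/n_i)^{n_i}\le c\,(e/6)^\Lambda\le c\,2^{-\Lambda}. \tag{5}$$
From now on we analyse the version with an unlimited supply of source points, whose batches are i.i.d. The two versions agree outside the event in (5).

Given a batch and a function $f$ with $|f|\le1/4$, define factors $g_0,\dots,g_{c+1}$ by
$$g_0(f)=1-f(X),\qquad g_i(f)=\begin{cases}1+\xi_if(X_i)&i\text{ not rare},\\ 3/4&i\text{ rare},\end{cases}\qquad g_{c+1}(f)=1 .$$
For $a\in A$, put
$$b_0(a)=\frac13,\qquad b_i(a)=\frac{a_i}{3p_i},\qquad b_{c+1}(a)=\frac23-\sum_{i=1}^cb_i(a).$$
By (4), $b(a)$ is a probability vector, and it is affine in $a$.

We need two inequalities, valid for every $\mathbf P$. First, the arithmetic-geometric mean inequality and $\mathbb P_if\ge-1/4$ give
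$$\mathbb E\prod_jg_j(f)^{b_j(\alpha^*)}\le\sum_jb_j(\alpha^*)\,\mathbb Eg_j(f)\le1+\tfrac13(\mathbf P_{\alpha^*}-\mathbb Q)f=1. \tag{6}$$
Second, for every $a\in A$,
$$\mathbb E\sum_j\frac{b_j(a)}{g_j(f)}\le1-\tfrac13\big[(\mathbf P_a-\mathbb Q)f-2(\mathbf P_a+\mathbb Q)f^2\big]+\frac{\Lambda\tau}6. \tag{7}$$
This follows from $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$. For the rare classes, use $\frac13\le\mathbb P_i(-f+2f^2)+\frac12$ and (4).

### 5.4 The elimination procedure

The input consists of a finite set of centres $Z\subset A$, a radius $r>0$, an integer $k\ge\Lambda$ with $|Z|\le2^{4k}$, and $T\le T_0$ fresh batches. Put $\varepsilon=180k/T$.

We maintain compact convex **cells** $B_z$, initially $\{a\in A:\|a-z\|\le r\}$. We also maintain numbers $L(z,j)$ for $0\le j\le c+1$, initially zero. The evidence against $a\in B_z$ is
$$W(z,a)=\exp\sum_jb_j(a)L(z,j).$$

A **configuration** $x$ consists of a probability $\pi$ on the non-empty cells and of candidates $a^z\in B_z$. We identify it with $(\pi_za^z)_z$, so that configurations form a compact convex set. The probability $q(z,j)=\pi_zb_j(a^z)$ is linear in $x$. Define
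$$F(x)=-\sum_{z,j}q(z,j)\big[\log q(z,j)+L(z,j)\big]-\frac J{r^2}\sum_z\pi_z\|a^z-z\|^2,\qquad\Psi=\max_xF(x).$$
We set $\Psi=-\infty$ if all cells are empty.

At each step, take a maximising configuration and make one of two moves.

- **Match.** If (3) holds, take the features $f_z$ of Lemma 5.2. Read a new batch and add $\log g_j(f_z)$ to $L(z,j)$, for each non-empty cell and each $j$.
- **Cut.** Otherwise, choose $P\in\mathcal C$ and $Q$ violating (3), and let $Z'=\{z:h^2(P_{a^z},Q)\le2\varepsilon\}$. *Record* the set $\{a^z:z\in Z'\}$. For each $z\in Z'$, replace $B_z$ by
$$\big\{a\in B_z:\ \|a-a^z\|^2-\|a-z\|^2\ge r^2/J\big\}.$$
This constraint is affine in $a$, so the cell remains convex.

Stop after $T$ matches, after $18k$ cuts, or when all cells are empty, whichever comes first. A final cell is **refuted** if $W(z,a)\ge2^k$ for all its points. The features take finitely many values, so only finitely many states can occur. All choices can thus be fixed in advance, and measurability is automatic.

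A **duel** is the same procedure with two cells at distance greater than $\omega_0(8\varepsilon)$, and with $\pi$ fixed at $(\frac12,\frac12)$.

**Lemma 5.3.**

*(a) Each recorded set is $8\varepsilon$-confusable. Each point removed from a cell is within $r\sqrt{1+1/J}$ of a recorded point.*

*(b) For every $\mathbf P$ and every $z$, the probability that the final cell $B_z$ contains $\alpha^*$ and is refuted is at most $2^{-k}$. This also holds in a duel.*

*(c) If $\mathbf P\in\mathcal C$, all non-empty final cells are refuted with probability at least $1-2^{-k}$.*

*(d) A duel makes no cut. If $\mathbf P\in\mathcal C$, it refutes at least one of its two cells with probability at least $1-2^{-k}$.*

*Proof.* (a) The first claim is the triangle inequality for $h$. A removed point satisfies $\|a-a^z\|^2<\|a-z\|^2+r^2/J\le r^2(1+1/J)$.

(b) Each feature is chosen before the corresponding batch is read. By (6), $W(z,\alpha^*)$ is a non-negative supermartingale started at 1. Apply Markov's inequality.

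(c) We first prove a version of Csiszár's Pythagorean inequality [5]. If $x$ is the maximiser and $x'$ is any configuration, then
$$F(x')\le\Psi-\mathrm{KL}(q'\|q)-\frac J{r^2}\sum_z\pi'_z\|a'^z-a^z\|^2. \tag{8}$$

Consider the derivative of $F$ at $x$ towards $x'$. The map $(\pi,y)\mapsto\|y\|^2/\pi$ is convex, so the last term of $F$ is concave and its derivative is bounded below. If $q'\not\ll q$, the derivative of the entropy is $+\infty$, which contradicts maximality. Hence $q'\ll q$ for every $x'$. In particular, $\pi_z>0$ on every non-empty cell.

The derivative is therefore finite and non-positive. The difference $F(x')-F(x)$ equals this derivative minus the Bregman divergence of $-F$. The divergence of the negative entropy is $\mathrm{KL}(q'\|q)$. That of $\|y\|^2/\pi$ is $\pi'\|y'/\pi'-y/\pi\|^2$, which we apply with $y=\pi_z(a^z-z)$. This proves (8).

We now use the Gibbs inequality $\sum q'v-\mathrm{KL}(q'\|q)\le\log\sum qe^v$ to bound the new value $\Psi'$ after each move.

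*After a match*, (8) gives $e^{\Psi'}\le e^\Psi\sum_{z,j}q(z,j)/g_j(f_z)$. Since $\mathbf P\in\mathcal C$, Lemma 5.2 applies to $(\mathbf P,\mathbb Q)$. Also $\Lambda\tau\le\varepsilon/10$. By (7),
$$\mathbb E\big[e^{\Psi'}\mid\text{past}\big]\le e^\Psi\Big(1-\frac\varepsilon{15}+\frac\varepsilon{60}\Big)=e^\Psi\Big(1-\frac{9k}T\Big)\le2^{-9k/T}e^\Psi .$$

*After a cut*, $\pi(Z')\ge1/2$ by Markov's inequality. For $z\in Z'$, each remaining point of $B_z$ satisfies $\|a-a^z\|^2\ge r^2/J$. By (8), every remaining configuration has $F(x')\le\Psi-\mathrm{KL}(q'\|q)-\pi'(Z')$. Hence
$$e^{\Psi'}\le e^\Psi\big(1-\pi(Z')+\pi(Z')/e\big)\le2^{-1/2}e^\Psi .$$

If $t$ and $u$ count the matches and the cuts, $e^\Psi2^{9kt/T+u/2}$ is thus a supermartingale. It starts at a value at most $|Z|(c+2)\le2^{5k}$. At the end, either $e^\Psi=0$ or $9kt/T+u/2\ge9k$. So the final value satisfies $\mathbb Ee^\Psi\le2^{-4k}$, and $e^\Psi\le2^{-3k}$ with probability at least $1-2^{-k}$.

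On this event, evaluate $F$ at the configuration concentrated on one cell $z$ and one point $a$. Entropy is non-negative, so
$$W(z,a)\ge e^{-\Psi-J}\ge2^{3k}e^{-k}\ge2^k .$$

(d) In a duel, the two candidates $a,a'$ satisfy $h^2(P_a,P_{a'})>8\varepsilon$ for every $P\in\mathcal C$. Thus $\frac12h^2(P_a,Q)+\frac12h^2(P_{a'},Q)>2\varepsilon$ for every $Q$, and (3) always holds.

The configurations with $\pi=(\frac12,\frac12)$ form a convex set, so the argument of (c) applies. With probability at least $1-2^{-k}$, it gives $\sqrt{W(z,a)W(z',a')}\ge2^k$ for all $a\in B_z$ and $a'\in B_{z'}$. Minimising over $a$ and $a'$ shows that one cell is refuted. ∎

### 5.5 Proof of Theorem 3.1

The procedure has three stages, each with its own $T_0$ batches. To *abort* means to return $A$. We abort in particular if a list of centres becomes empty.

In the analysis, $z^*$ is the first centre of the current list whose cell contains $\alpha^*$. It depends only on earlier batches.

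**Stage 1: localisation.** Let $r_0=\omega_0(1440\Lambda/T_0)$, which is positive by Lemma 5.1(a). Take a maximal subset of $A$ with pairwise distances greater than $r_0$, and cells of radius $r_0$. These cells cover $A$.

Consider each pair of centres whose distance lies in $((l+2)r_0,(l+3)r_0]$ for an integer $l\ge2c$. Their cells are more than $lr_0\ge\omega_0(1440\,l\Lambda/T_0)$ apart. Run a duel between them with $k=l\Lambda$ and $T=T_0$, using the same batches for all duels. Keep the centres that are never refuted. Abort if more than $2^{c\Lambda}$ remain.

By a volume argument, $z^*$ has at most $(2l+7)^c$ opponents of index $l$. This is at most $2^{l\Lambda/2}$, because $(2l+7)^{2c/l}\le4c+7\le2^\Lambda$. The sum of $2^{-k}$ over the duels of $z^*$ is therefore at most $\sum_{l\ge4}2^{-l\Lambda/2}\le2^{-\Lambda}$.

Hence $z^*$ is refuted with probability at most $2^{-\Lambda}$. If $\mathbf P\in\mathcal C$, then outside a further event of probability $2^{-\Lambda}$, all its opponents are refuted. The survivors then lie within $(2c+2)r_0$ of $z^*$. There are at most $(4c+5)^c\le2^{c\Lambda}$ of them, and we do not abort.

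**Stage 2: shortening the list.** For $j=J-1,\dots,0$, run the elimination procedure on the current list and radius $r$, with $k=k_j$ and $T_1$ fresh batches. Abort if a non-empty final cell is not refuted.

Otherwise, use Lemmas 5.3(a) and 5.1(b) to cover each recorded set by at most $2^{k_j}$ balls of radius $\omega_{k_j}(1440k_j/T_1)$. Their centres form the new list, and the new radius is
$$r\sqrt{1+1/J}+\omega_{k_j}(1440k_j/T_1).$$

The size condition holds in the first round because $c\Lambda\le4k_{J-1}$. It persists because the new list has at most $18k_j2^{k_j}\le2^{2k_j}$ points, and $2k_j=4k_{j-1}$.

If $\alpha^*$ is removed from $B_{z^*}$, it belongs to a new cell by Lemma 5.3(a). If it is not removed and we do not abort, a cell containing it has been refuted. So round $j$ loses $\alpha^*$ with probability at most $2^{-k_j}$. If $\mathbf P\in\mathcal C$, the refutation check fails with probability at most $2^{-k_j}$. Note that $\sum_j2^{-k_j}\le2\cdot2^{-\Lambda}$.

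After the last round there are at most $2^{2\Lambda}$ centres, and the radius satisfies
$$r\le\sqrt e\,\Big(r_0+\sum_{j<J}\omega_{k_j}(1440k_j/T_1)\Big).$$

**Stage 3: final tournament.** Run a duel with $k=3\Lambda$ and $T=T_0$ between any two cells more than $3r_0$ apart. This is allowed by Lemma 5.1(a). Return the convex hull $\hat S$ of the cells that are never refuted.

The centre $z^*$ takes part in at most $2^{2\Lambda}$ duels, so it is refuted with probability at most $2^{-\Lambda}$. If $\mathbf P\in\mathcal C$, then outside a further event of probability $2^{-\Lambda}$, all its opponents are refuted. In that case $\hat S$ lies in the ball of radius $3r+3r_0$ around $z^*$.

**Conclusion.** Aborting never loses $\alpha^*$. So for every $\mathbf P$, the probability that $\alpha^*\notin\hat S$ is at most $4\cdot2^{-\Lambda}\le\delta$. This proves the first claim.

If $\mathbf P\in\mathcal C$, all the bad events, including (5), have total probability at most $(c+8)2^{-\Lambda}\le\delta$. Outside them, $\alpha^*\in\hat S$, and Lemma 5.1(a) gives
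$$\operatorname{diam}\hat S\le\kappa\Big(\omega_0(\Lambda\tau)+\sum_{j<J}\omega_{k_j}(Jk_j\tau)\Big). \tag{9}$$
This also holds when $18J\tau>1$, since then $\operatorname{diam}A=\omega_0(18\Lambda\tau)$.

Let $N=\lfloor2/\tau\rfloor\ge1$, so that $\tau\le2/N$. Since $\Lambda\le\kappa\log(2c)\log_2(1/\delta)$, parts (a) and (d) of Lemma 5.1 give
$$\omega_0(\Lambda\tau)\le\kappa\log(2c)R(N,\delta).$$
Parts (a) and (c), together with $R(N,1/4)\le R(N,\delta)$, give
$$\omega_{k_j}(Jk_j\tau)\le\kappa J\log(2c)R(N,\delta).$$
Substituting these bounds in (9) proves (2). ∎

### 5.6 Proofs of the corollaries

*Proof of Corollary 3.2.* Fix $P\in\mathcal C$ and an admissible pair $(\Phi,M)$. Let $K=(G_P^M)^{-1}V_P^\top M^\top$ and $\psi=KM\Phi$. Then $\|K\|_{\rm op}^2=1/\lambda_{\min}(G_P^M)$. Under $P_a$, the vector $\psi$ has mean $a$ and covariance
$$\operatorname{diag}(a)-aa^\top+KM\Sigma_aM^\top K^\top. \tag{10}$$

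The oracle can use the empirical mean of $\psi$. Taking traces in (10), applying Markov's inequality and optimising over $(\Phi,M)$ gives $R(N,1/4)\le2\sqrt{(1+\Gamma)/N}$.

Apply Lemma 5.1(c) with $N=\lfloor k/(20(2+\log c)t)\rfloor$, or use $\omega_k\le\sqrt2$ if this integer is zero. For $k\ge1$, we obtain
$$\omega_k(t)\le\kappa\sqrt{(1+\Gamma)\,t\log(2c)/k}.$$

Next, let $a\ne a'$ satisfy $h^2(P_a,P_{a'})\le t$. Put $u=(a-a')/\|a-a'\|$ and $f=\langle u,\psi-(a+a')/2\rangle$. By Cauchy–Schwarz,
$$\|a-a'\|^2=(P_af-P_{a'}f)^2\le4t\,(P_af^2+P_{a'}f^2).$$
The squared means of $f$ are at most $1/2$, and its variances are bounded by the operator norm of (10). Optimising over $(\Phi,M)$ gives $\omega_0(t)^2\le12(1+\gamma)t$. Substitute both bounds in (9). ∎

*Proof of Corollary 3.3.* (a) Intersect the sets obtained from the pairs $(\mathcal C_l,\delta_l)$, and use $A$ if the intersection is empty. With probability at least $1-\delta$, the resulting closed convex set contains $\alpha^*$ and has diameter at most $\rho$. Let $\hat\alpha^\sharp$ be the projection of $\hat\alpha$ onto it. Projection does not increase the distance to any point of the set.

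For $\tilde\alpha$, project instead onto the closed $\eta$-neighbourhood of this set in $\Delta^c$. By McDiarmid's inequality, $\|\tilde\alpha-\alpha^*\|\le\eta$ with probability at least $1-\delta$.

(b) We use Lepski's method [16]. For $0\le j\le\lceil\log_2m\rceil$, let $A_j=\{a\in A:\|w(a)\|_1/n\le2^j/m\}$. The last of these sets is $A$. Apply Theorem 3.1 at level $\delta'$ to each non-empty $A_j$ to obtain $\hat S_j$, and put $\hat S_j=\emptyset$ otherwise. Take the smallest $j$ such that $\bigcap_{j'\ge j}\hat S_{j'}\ne\emptyset$, and return the point of least norm in this intersection.

Let $j^*$ be the smallest index with $\alpha^*\in A_{j^*}$. With probability at least $1-\delta$, Theorem 3.1(2) holds for all $j\ge j^*$. Then both the estimator and $\alpha^*$ lie in $\hat S_{j^*}$.

The value of $\tau$ for $A_{j^*}$ is at most $2(1/m+\|w(\alpha^*)\|_1/n)$. We conclude because the oracle radius is non-decreasing in $A$ and non-increasing in $N$. ∎

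### 5.7 Proof of Theorem 3.4

**Construction.** Let $d=2^{k-2}$ and $\eta=1/(2\nu)=(c-2)/n$. The space consists of a blank symbol and of the symbols $(l,j,s)$, with $1\le l\le d$, $0\le j\le k$ and $s=\pm1$. We call $l$ the *chain* of the symbol.

The class $\mathcal C$ is parametrised by $\sigma\in[-1,1]^{d\times k}$. There are two kinds of classes.

- Two *heavy* classes, indexed by $s$, have $dk\nu$ source points each. Class $s$ gives mass $\eta/(2dk)$ to each symbol $(l,0,s)$.
- The $2dk$ *light* classes, indexed by $(l,j,s)$ with $j\ge1$, have $\nu$ source points each. With probability $\eta/2$, such a class emits $(l,j,s)$. With probability $\eta/2$, it emits $(l,j-1,s')$, where the sign $s'$ has mean $-s\sigma_{lj}$.

All remaining mass is on the blank symbol. The distributions are affine in $\sigma$, so $\mathcal C$ is convex.

The set $A$ consists of the vectors with proportions $(1+s\theta)/4$ on the heavy classes and $(1+su_{lj})/(4dk)$ on the light ones, where $\theta,u_{lj}\in[-1,1]$. The weights are $1+s\theta$ and $1+su_{lj}$, which proves the first claim.

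Put $u_{l0}=\theta$ and $u_{l,k+1}=\sigma_{l,k+1}=0$. The sums $\mathbb Q(l,j,+)+\mathbb Q(l,j,-)$ do not depend on the parameters, and each chain has mass at most $\eta/d$. Moreover,
$$\mathbb Q(l,j,+)-\mathbb Q(l,j,-)=\frac{\eta}{4dk}\big(u_{lj}-\sigma_{l,j+1}u_{l,j+1}\big). \tag{11}$$

**The oracle.** Define
$$\psi_{lj}(l,j',s)=\frac{4dk}\eta\,s\prod_{j<i\le j'}\sigma_{li}\qquad\text{for }j'\ge j,$$
and let $\psi_{lj}$ vanish on all other symbols. By (11), the sum defining $\mathbb Q\psi_{lj}$ telescopes to $u_{lj}$. Also $\mathbb Q\psi_{lj}^2\le16dk^2/\eta$.

The functions $\psi_{l0}$ have disjoint supports. Their average thus has mean $\theta$ and second moment at most $16k^2/\eta$. Taking empirical means over $N$ target points estimates $a$ with mean squared error at most
$$\frac2{16}\cdot\frac{16k^2}{\eta N}+\frac{2dk}{(4dk)^2}\cdot\frac{16dk^2}{\eta N}\le\frac{3k^2}{\eta N}.$$
Since $k\le\log_2c$ and $\eta\ge2c/(3n)$, Markov's inequality proves the second claim.

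**Unknown distributions.** Draw $\theta$ and the $u_{lj}$, $1\le j<k$, as independent uniform signs. Set $u_{lk}=1$ and $\sigma_{lj}=u_{l,j-1}u_{lj}$. By (11), the target distribution is the same for all draws.

Given $\theta$, the vectors $(\sigma_{l1},\dots,\sigma_{lk})$ are independent and uniform among sign vectors with product $\theta$. Any proper subset of the signs of a chain is therefore uniform, whatever $\theta$ is.

The source depends on $\sigma_{lj}$ only through emissions of the second type in the classes $(l,j,\pm)$. The types of the emissions are independent of the parameters. Each sign is revealed with probability at most $2\nu\cdot\eta/2=1/2$, independently of the others.

So with probability at least $1-d2^{-k}=3/4$, no chain is fully revealed. Given this event, the data are independent of $\theta$. Every test of $\theta$ thus errs with probability at least $3/8$.

Vectors of $A$ with $\theta=1$ and $\theta=-1$ are at distance at least $1/\sqrt2>2/3$. An estimate with error at most $1/3$ would identify $\theta$, which proves the third claim. ∎
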